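# Isolated maxima of sums of commuting quadratic forms

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the maxima of $\sum_{i=1}^k x_i^TA_ix_i$ over orthonormal systems in $\mathbb R^n$ when the symmetric positive definite matrices $A_1,\dots,A_k$ commute. We prove that the largest possible number of isolated global maxima is $2^{\Theta(k^2\min\{k,\log(2n/k)\})}$, uniformly in $n\ge k$. In particular it is $2^{\Theta(n^2)}$ for $k=n$, and $2^{\Theta(k^3)}$ when the dimension is unrestricted. For large $k$, a small commuting perturbation turns the maxima we construct into non-global local maxima that attract the polar iteration. We also show that every compact real algebraic set is homeomorphic to a union of components of the set of global maxima of a commuting problem.

## 1. Introduction

Let $V_{n,k}$ be the Stiefel manifold of real $n\times k$ matrices $X=(x_1,\dots,x_k)$ with orthonormal columns, and let

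$$f(X)=\sum_{i=1}^k x_i^TA_ix_i ,$$

where the $A_i$ are symmetric and positive definite. When the $A_i$ coincide, maximizing $f$ is an eigenvalue problem. Bolla, Michaletzky, Tusnády and Ziermann [BMTZ98] treated different matrices and proposed an iteration based on the polar decomposition.

Their most explicit results concern commuting matrices, a case considered for $k=n$ by Brockett [Br89]. They reduce the maximal value to a transportation problem, show that a system of common eigenvectors attains it, and diagonalize the Hessian at such systems. They also give an example with two essentially different isolated global maxima.

How much of the picture can such a description by eigenvectors capture? Let $\mathcal N(n,k)$ be the largest number of isolated global maxima of $f$ for commuting matrices. We shall prove that, with absolute constants $c,C>0$ and for all $n\ge k\ge1$,

$$c\,\Lambda(n,k)\le\log_2\mathcal N(n,k)\le C\,\Lambda(n,k),\qquad \Lambda(n,k)=k^2\min\Big\{k,\ \log_2\frac{2n}k\Big\}. \tag{1.1}$$

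For $k=n$ this should be compared with the $2^nn!$ signed permutations of an eigenbasis. For $n\le2^k$ the exponent has the largest order possible, even if one admits noncommuting matrices and counts all strict local maxima. For larger $n$ its order stops growing. We make no attempt to optimize the constants.

The same method shows that the components of the set of maxima can have the topology of any compact real algebraic set (Section 6). It also produces open sets of diagonal data on which the iteration of [BMTZ98] has $2^{c\Lambda(n,k)}$ non-global attractors, provided $k$ is large (Section 7).

Among later works, Gilman, Burer and Balzano [GBB22] prove that a semidefinite relaxation is exact near commuting data whose transportation problem has a unique solution. Bozma, Gillam and Öztürk [BGO18] describe the critical manifolds of $\operatorname{tr}AXBX^T$ on the orthogonal group, which corresponds to proportional $A_i$. Friedman and Hoşten [FH25] count complex critical points in small dimensions and observe experimentally that generic diagonal matrices give as many as generic symmetric ones. Such counts do not tell how many of the points are real or maximal.

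For $k=n$ our problem concerns orthogonal matrices with prescribed zeros. Curtis and Shader [CS19] study these through linearization, and Brysiewicz and Gesmundo [BG26] decompose particular sets of this kind in orders four and five. We know of no earlier lower bound of the order (1.1).

Several ingredients are borrowed. The count of critical points in Section 2 is that of Nie and Ranestad [NR09]. Section 3 starts from the classical weighing matrix of order seven and uses Naimark's device of viewing a frame as part of an orthogonal matrix. The quadratic exponents in Section 5 adapt Strassen's degeneration of matrix multiplication to independent products [St87]. Section 6 follows the scheme of the universality theorems of Mnëv [Mn88] and of Kapovich and Millson [KM02].

## 2. The optimization problem

After an orthogonal change of basis, commuting matrices take the form $A_i=\operatorname{diag}(\lambda_{1i},\dots,\lambda_{ni})$, so that $f(X)=\sum_{a,i}\lambda_{ai}x_{ai}^2$.

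For a set $P$ of positions and a set $\Sigma$ of rows, let $\mathcal Z(P,\Sigma)$ be the solution set of

$$X^TX=I,\qquad x_{ai}=0\quad((a,i)\notin P),\qquad (I-XX^T)e_a=0\quad(a\in\Sigma). \tag{2.1}$$

On $V_{n,k}$ we have $\|(I-XX^T)e_a\|^2=1-\|X^Te_a\|^2$. Hence the last condition says that row $a$ has norm one. Such a row is orthogonal to all the other rows.

We call a solution of a polynomial system *regular* if the system linearized at that point has only the zero solution. A regular solution is isolated. A maximum is *nondegenerate* if its Hessian on $V_{n,k}$ is negative definite.

PROPOSITION 2.1. *(i) For diagonal $A_i$, the set of global maxima equals $\mathcal Z(P,\Sigma)$ for some $P$ and $\Sigma$ with $|\Sigma|\le k$.*

*(ii) Every nonempty $\mathcal Z(P,\Sigma)$ is the set of global maxima for diagonal matrices with diagonal entries in $\{1,2,3\}$, or in $\{1,2\}$ if $k=n$. For these matrices, regular solutions of (2.1) are nondegenerate maxima.*

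Proof: By the proof of [BMTZ98, Theorem 5.1], $\max f$ equals the maximum of $\sum\lambda_{ai}z_{ai}$ over nonnegative matrices with column sums one and row sums at most one. Linear programming duality gives $u_a\ge0$ and $v_i$ with $u_a+v_i\ge\lambda_{ai}$ and $\sum u_a+\sum v_i=\max f$. Thus

$$\max f-f(X)=\sum_{a,i}(u_a+v_i-\lambda_{ai})x_{ai}^2+\sum_au_a\big(1-\|X^Te_a\|^2\big).$$

This gives (i), since at most $k$ rows of $X$ can have norm one.

For (ii), put $\lambda_{ai}=1+\mathbf 1_P(a,i)+\mathbf 1_\Sigma(a)$. On $V_{n,k}$ we then have

$$f(X)=2k+|\Sigma|-\sum_{(a,i)\notin P}x_{ai}^2-\sum_{a\in\Sigma}\|(I-XX^T)e_a\|^2 .$$

Both assertions follow from this formula. If $k=n$, the last equations of (2.1) and their linearizations follow from $X^TX=I$, so we may take $\Sigma=\emptyset$. ■

THEOREM 2.1. *Put $\mu=k(k+1)/2$. For arbitrary symmetric $A_i$, the function $f$ has at most $(4en/k)^\mu$ strict local maxima. Moreover,*

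$$\mathcal N(n,k)\le\big(4e\min\{n,\,2^k+k\}/k\big)^\mu .$$

Proof: Take finitely many strict local maxima. By Sard's theorem there are arbitrarily small matrices $C$ for which $f(X)+2\operatorname{tr}C^TX$ is a Morse function on $V_{n,k}$. This function has a local maximum near each of the chosen points. These maxima give distinct nonsingular solutions $(X,S)$, with $S$ symmetric, of

$$(A_1x_1,\dots,A_kx_k)+C=XS,\qquad X^TX=I .$$

There are $nk$ equations of bidegree at most $(1,1)$ and $\mu$ equations of bidegree $(2,0)$. By the multihomogeneous Bézout theorem [MS87], the number of nonsingular solutions is at most the coefficient of $\alpha^{nk}\beta^\mu$ in $(\alpha+\beta)^{nk}(2\alpha)^\mu$. This coefficient is $2^\mu\binom{nk}{\mu}\le(4en/k)^\mu$.

Now let the matrices be diagonal, with $P,\Sigma$ as in Proposition 2.1(i). If two rows outside $\Sigma$ have the same set of allowed columns, rotating them into each other preserves $\mathcal Z(P,\Sigma)$. Both rows therefore vanish at every isolated global maximum. So all these maxima are supported on one fixed set of at most $2^k+k$ rows, and we apply the first bound to the problem restricted to those rows. ■

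This proves the upper bound in (1.1).

## 3. A rigid orthonormal system

For the lower bound we want to impose linear relations between entries, although (2.1) only lets us prescribe zeros. We shall achieve this by adjoining columns that cannot move.

A *flex* of a matrix $L$ with orthonormal columns is a matrix $\xi$ that vanishes wherever $L$ does and makes $L^T\xi$ skew-symmetric. We call $L$ *rigid* if its only flex is zero. In that case $L$ is isolated among the matrices with orthonormal columns that vanish wherever $L$ does.

Define $W$, with indices in $\mathbb Z_7$, by

$$W_{ab}=\begin{cases}-1/2&\text{if } a=b,\\ 1/2&\text{if } a-b\in\{1,2,4\},\\0&\text{otherwise.}\end{cases}$$

The supports of two distinct columns meet in exactly two rows. The columns agree in one of these rows and are opposite in the other. Thus $W$ is orthogonal. The same statements hold for the rows.

LEMMA 3.1. *The matrix $W$ is rigid.*

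Proof: Write a flex as $\xi_{ab}=W_{ab}\ell_{ab}$. Since $W$ is square, $\xi W^T$ is skew-symmetric too. For a rectangle $\{a,a'\}\times\{b,b'\}$ in the support of $W$ we obtain

$$\ell_{ab}+\ell_{ab'}=\ell_{a'b}+\ell_{a'b'},\qquad \ell_{ab}+\ell_{a'b}=\ell_{ab'}+\ell_{a'b'} .$$

Hence $\ell$ takes equal values at opposite corners. For $d\in\{1,2,4\}$, the rows $b+d,b+2d$ and the columns $b,b+d$ give

$$\ell_{b+d,b}=\ell_{b+2d,b+d},\qquad\ell_{b+2d,b}=\ell_{b+d,b+d}.$$

By the first identity, $\ell$ is constant on each of the cyclic diagonals $a-b=1,2,4$. By the second, it is constant on the whole support. The diagonal of $W^T\xi$ vanishes, so the constant is zero. ■

A square matrix leaves no room for further columns. The next system does.

LEMMA 3.2. *There are an orthogonal matrix $(F_0\ L_0)$ of order $28$ and a number $\kappa>0$ such that $L_0$ is rigid, $F_0$ has two columns, and the rows of $F_0$ include*

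$$\kappa(1,1),\qquad\kappa(1,-1),\qquad\kappa(1,0),\qquad\kappa(0,1).$$

Proof: Split $\mathbb R^{28}$ into four blocks of size seven, indexed by the vertices of the complete graph $K_4$. In each block use the columns of $W$ as a basis. In block $u$, label the columns $0,1,2$ as $w_{uv}$, where $v$ runs over the other three vertices. Each labelled vector has a *private row*, namely $0$, $5$ or $6$, in which it is nonzero while the other two vanish. Put

$$p_{uv}=(w_{uv}+w_{vu})/\sqrt2,\qquad q_{uv}=(w_{uv}-w_{vu})/\sqrt2 .$$

Consider the following 25 vectors:

- the 16 unlabelled basis vectors;
- the six vectors $p_{uv}$;
- the three vectors $c=\frac12\sum_{u\to v}q_{uv}$ belonging to the oriented cycles $1234$, $1243$, $1324$.

Two of these cycles share a perfect matching, and they traverse one of its edges in the same direction and the other in opposite directions. So the 25 vectors are orthonormal, and the three cycles span the cycle space of $K_4$. We show that this system is rigid, denoting a flex by a dot.

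Fix a block. Seven vectors of the first two kinds meet it, and the supports of any two of them intersect only there. Write their parts in the block as $WD$, with $D$ diagonal and invertible, and the corresponding parts of the flex as $\xi D$. Then $W^T\xi$ is skew-symmetric apart from its diagonal $\Delta$. Lemma 3.1, applied to $\xi-W\Delta$, gives $\xi=W\Delta$. Since each column of a flex is orthogonal to the corresponding vector, the unlabelled vectors have zero flex, and

$$\dot p_{uv}=\tau_{uv}q_{uv},\qquad\tau_{vu}=-\tau_{uv}.$$

The part of a cycle vector $c$ in block $u$ is $c_u=(w_{uv}-w_{uv'})/\sqrt8$, where $v'\to u\to v$. The part of $\dot c$ in this block is orthogonal to the unlabelled vectors. It vanishes in the private row of the third labelled vector, and in the row where $w_{uv}$ and $w_{uv'}$ are equal and nonzero. It is therefore of the form $\alpha^c_uc_u$. Linearizing $c^Tp_{uv}=0$ and $c^Tc=1$ gives

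$$2\tau_{uv}=\alpha_v^c-\alpha_u^c\quad(u\to v\text{ in }c),\qquad\sum_u\alpha_u^c=0 .$$

So $\tau$ sums to zero around the three cycles, and hence around every cycle. Thus $2\tau_{uv}=\alpha_v-\alpha_u$ for a single vector $\alpha$ with sum zero, and $\alpha^c=\alpha$ for each $c$.

For two different cycles, $c_u^Tc'_u$ equals $1/8$ at the ends of one shared edge and $-1/8$ at the ends of the other. Linearizing $c^Tc'=0$ therefore gives $\alpha_u+\alpha_v=\alpha_{u'}+\alpha_{v'}$ for each of the three perfect matchings $\{uv,u'v'\}$. It follows that $\alpha=0$, so the flex vanishes.

The orthogonal complement of the 25 vectors has an orthonormal basis $g_1,g_2,g_3$, given by $\frac14\sum_{u<v}(\phi_u-\phi_v)q_{uv}$ for

$$\phi=(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1).$$

In the private rows of $w_{14},w_{23},w_{13},w_{12}$, the vector $xg_1+yg_2+zg_3$ has the entries

$$\pm\kappa(x+y),\quad\pm\kappa(x-y),\quad\pm\kappa(x+z),\quad\pm\kappa(y+z),\qquad\kappa=1/\sqrt{32}.$$

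Let $L_0$ consist of the 25 vectors and $g_3$, and let $F_0=(g_1,g_2)$. In a flex of $L_0$ the first 25 columns vanish, so $\dot g_3=xg_1+yg_2$. The first two of the four rows above force $x=y=0$. Changing the signs of some rows completes the proof. ■

Call a matrix $F$ *completable* if $(F\ L)$ is a square orthogonal matrix for some rigid, possibly empty, $L$. A finite set of nonzero integer vectors has *load* at most $D$ if the matrix having these vectors as rows has all absolute row sums and column sums at most $D$.

LEMMA 3.3. *For every set of vectors in $\mathbb Z^N$ of load at most $D$, where $D\ge1$, there is a completable matrix with $N$ columns and $O(D^2N)$ rows whose rows include nonzero multiples of all these vectors and of all coordinate vectors.*

Proof: The identity matrix is completable, and two operations preserve completability.

The first appends a zero row to $F$. It replaces $L$ by $L\oplus1$.

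The second replaces two rows $r,r'$ of $F$, say the first two, by the 28 rows of $F_0\binom r{r'}$. A completion then consists of $(F_0\oplus I)L$ together with $L_0$ padded by zeros. In a flex of this completion the part belonging to $L_0$ vanishes. The remaining part is thus orthogonal to $L_0$ and has the form $(F_0\oplus I)\xi$. Since $F_0$ has the rows $\kappa(1,0)$ and $\kappa(0,1)$, the matrix $\xi$ is a flex of $L$, and so it is zero.

The second operation produces the rows $\kappa(r\pm r')$ and retains $\kappa r,\kappa r'$. Choose $h$ with $D\le2^h<2D$. Taking $r'=0$ and using a binary tree of depth $h$, produce $2^h$ copies of each row $\kappa^he_a^T$.

Give each vector $l$ of the set $|l_a|$ of these copies for every $a$, and add zero rows until it has $2^h$ rows of its own. Combine these rows along a binary tree, selecting the sum or the difference as the signs of $l$ require. The result is $\pm\kappa^{2h}l^T$. The set has at most $DN$ elements, so $O(D^2N)$ operations suffice. ■

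## 4. Systems of equations as sets of maxima

Let $B$ be an unknown real matrix with $p'$ columns. Its rows are divided into $p\ge1$ *inner* rows, forming $B'$, and $\nu\ge0$ *outer* rows, forming $B''$. Its columns are divided into three possibly empty groups, $B=(B_1\ B_2\ B_0)$.

Definition 4.1. An *admissible system* consists of the following equations.

(a) $B_1^TB_2=0$ and $B'B''^{\,T}=0$.

(b) Finitely many equations $l^TBr=0$ with nonzero integer vectors $l,r$. Each $l$ is either a coordinate vector or supported on the inner rows.

(c) $\beta^2+\|b\|^2=1$, where $b$ is the first inner row and $\beta$ is a specified entry of $b$.

The system has load at most $D\ge1$ if this is true both of the set of non-coordinate vectors $l$ and of the set of non-coordinate vectors $r$. We write $\mathcal B$ for the set of solutions with $\beta>0$ and operator norm $\|B\|<1$.

A vector that occurs in many equations contributes to the load only once. This is what will allow us to impose quadratically many equations at a linear cost in size.

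PROPOSITION 4.1. *For an admissible system of load at most $D$ there are $n,k,P,\Sigma$ and a real analytic map $\Phi$ taking $\mathcal B$ homeomorphically onto an open subset of $\mathcal Z(P,\Sigma)$. Each entry of $B$ is a fixed nonzero multiple of a fixed entry of $\Phi(B)$. Regular solutions are mapped to regular solutions, and no $\Phi(B)$ is a signed permutation matrix. Either of the following can be arranged:*

*(i) $n=k+\nu$ and $k=O(D^2(p+p'))$;*

*(ii) $n=k=O(D^2(p+p'+\nu))$.*

Proof: We first complete $B$ to an orthonormal system. Consider matrices

$$M=\begin{pmatrix}B'&T'&0\\B''&0&T''\\T&S'&S''\end{pmatrix},$$

where the last block column is omitted in case (i). The square matrices $T',T''$ are lower triangular. The square matrix $T$ is upper triangular, and its block $T_{12}$, indexed by the column groups $B_1$ and $B_2$, is zero.

Let $\mathcal M$ be the set of such matrices that satisfy $M^TM=I$, the equations (b), the equation $T'_{11}=\beta$, and $(I-MM^T)e_a=0$ for every inner row $a$. These equations imply

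$$T^TT=I-B^TB,\quad T'T'^T=I-B'B'^T,\quad B'B''^{\,T}=0,\quad T^TS'=-B'^TT'. \tag{4.1}$$

In case (ii) the matrix $M$ is square, and the analogous identities hold for $T''$ and $S''$.

Now $B_1^TB_2=-T_{11}^TT_{12}=0$, and the norm of the first row gives (c). On the open subset of $\mathcal M$ where the triangular blocks have positive diagonals, we therefore have $B\in\mathcal B$. There, by uniqueness of Cholesky factors, $M$ is an analytic function of $B$.

Conversely, let $B\in\mathcal B$ and define the blocks by (4.1) and its analogues. Put $\hat T=T'\oplus T''$. By (a) we have $T_{12}=0$ and $\hat T\hat T^T=I-BB^T$, and by (c) we have $T'_{11}=\beta$. The first block column is orthonormal and orthogonal to the other two. The Gram matrix of those two is

$$\hat T^T\big(I+B(I-B^TB)^{-1}B^T\big)\hat T=\hat T^T(I-BB^T)^{-1}\hat T=I .$$

So the full matrix is orthogonal. Omitting its last block column leaves the inner rows of norm one. Thus, in both cases, $\mathcal B$ is identified with an open subset of $\mathcal M$.

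Next we turn the linear equations into prescribed zeros. Let $M_1$ consist of the inner rows of $M$ and $M_2$ of the other rows. Every linear condition defining $\mathcal M$ has the form $l^TM_1r=0$ or $e_a^TM_2r=0$. Apply Lemma 3.3 to the vectors $l$ and to the vectors $r$, obtaining orthogonal matrices $(F'\ L')$ and $(F\ L)$, respectively. Set

$$X=\begin{pmatrix}F'M_1F^T&L'\\L^T&0\\M_2F^T&0\end{pmatrix}. \tag{4.2}$$

Each linear condition now says that a certain entry in the first or third block of the left block column vanishes. Let $P$ exclude these positions, the two zero blocks, and the zero positions of $L'$ and $L^T$. Let $\Sigma$ consist of the first two block rows.

The matrix (4.2) arises from $M\oplus I$ by orthogonal changes of basis. Under these, the rows in $\Sigma$ correspond to the inner rows of $M$ together with the rows of $I$. Hence $X\in\mathcal Z(P,\Sigma)$ if and only if $M\in\mathcal M$.

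Let $\tilde X\in\mathcal Z(P,\Sigma)$ be close to such an $X$. Its last block column has orthonormal columns, and its middle block row has orthonormal rows. By rigidity these blocks agree with those of $X$. The remaining columns and rows are orthogonal to them, so $\tilde X$ also has the form (4.2). Thus $\Phi:B\mapsto X$ is a homeomorphism onto an open subset.

The sizes follow from Lemma 3.3, and so does the assertion about the entries of $B$. The entry of $X$ corresponding to $\beta$ has absolute value strictly between zero and one, so $X$ is not a signed permutation matrix.

Finally, let $B$ be regular and let $\xi$ solve the linearization of (2.1) at $\Phi(B)$. Its last block column and its middle block row give flexes of $L'$ and $L$, so they vanish. The linearized orthogonality relations then show that $\xi$ comes, through (4.2), from a solution $\dot M$ of the linearized equations of $\mathcal M$.

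Differentiating (4.1), we see that $\dot B$ solves the linearization of (a)–(c). Hence $\dot B=0$. Then $\dot TT^{-1}$ is both skew-symmetric and triangular, so $\dot T=0$. The same reasoning applies to the other triangular blocks, and (4.1) and its analogues give $\dot M=0$. ■

In case (i) the number $k$ of quadratic forms does not depend on the number of outer rows.

## 5. The number of isolated maxima

Fix integers $2\le w\le m$ and put $Q=2^{w-1}$. Let $\mathcal V$ be a set of $q$ numbers from $\{0,1/Q,\dots,(Q-1)/Q\}$. Indices $i,j$ range over $\{0,\dots,m-1\}$, and $v$ ranges over $\mathcal V$. Consider the equations

$$\sum_d4^{-2d^2}\,x^v_{i,j+d}\,(y_{i+d,j}-v)=0,\qquad\sum_vx^v_{ij}=1, \tag{5.1}$$

where $d$ runs over the multiples of $w$ for which $i+d$ and $j+d$ are in range. The terms with $d=0$ form $m^2$ independent eigenvalue problems, each having $q$ solutions. The other terms are too small to destroy these solutions.

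LEMMA 5.1. *Put $\eta=1/(8Q^2)$. For every map $\sigma:\{0,\dots,m-1\}^2\to\mathcal V$, the system (5.1) has a regular real solution with*

$$|y_{ij}-\sigma(i,j)|\le\eta,\qquad|x_{ij}^v-\mathbf 1_{v=\sigma(i,j)}|\le\eta .$$

*Suppose moreover that $i,c,v$ satisfy $\sigma(i,j)\ne v$ for all $j\equiv c\pmod w$. At this solution, the first equations of (5.1) with these $i,v$ and with $j\equiv c$ form a nonsingular linear system in $(x_{ij}^v)_{j\equiv c}$. In particular these unknowns vanish.*

Proof: Put $\delta=\sum_{d\in w\mathbb Z\setminus\{0\}}4^{-2d^2}$. Since $w\ge2$,

$$4\delta\le12\cdot2^{-4w^2}\le2^{-4w-2}=\eta^2 .$$

Let $u$ be the deviation of $(x,y)$ from the centre of the stated cube. Write (5.1) as $\mathcal Ju+\mathcal R(u)=0$, where $\mathcal J$ is the linear part of the terms with $d=0$ and of the normalizations.

For fixed $i,j$, the components of $\mathcal Ju$ are $(\sigma(i,j)-v)\Delta x^v_{ij}$ for $v\ne\sigma(i,j)$, together with $\Delta y_{ij}$ and $\sum_v\Delta x_{ij}^v$. Hence $\|\mathcal J^{-1}\|\le Q^2$ in the maximum norm. On the cube we have

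$$\|\mathcal R\|\le\eta^2+4\delta\le2\eta^2,\qquad\|\mathcal R'\|\le2\eta+4\delta\le3\eta .$$

So $-\mathcal J^{-1}\mathcal R$ maps the cube into itself and has derivative of norm at most $3/8$. Its fixed point is a regular solution.

The linear system in the last assertion is strictly diagonally dominant. Its diagonal entries have modulus at least $1/Q-\eta$, whereas its absolute off-diagonal row sums are at most $2\delta$. ■

We now realize these solutions in an admissible system. There will be one outer row for each triple $\rho=(i,c,v)$, where $c$ is a residue modulo $w$. For each $\rho$ fix a *marked index* $j(\rho)\equiv c$.

A map $\sigma$ *uses* $\rho$ if $\sigma(i,j)=v$ for some $j\equiv c$. We call $\sigma$ *good* if $\sigma(i,j(\rho))=v$ whenever it uses $\rho$.

LEMMA 5.2. *There is an admissible system with $p,p'=O(m)$, $\nu=mwq$ and load $O(1)$ that has a regular solution in $\mathcal B$ for every good $\sigma$. The absolute values of the entries of this solution determine $\sigma$. The implied constants are absolute.*

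Proof: For a small $t>0$, let $G$ be the $m\times2m$ matrix, indexed from zero, with

$$G_{i,i+j}=t\,4^{-(i-j)^2}$$

and with zeros elsewhere. The matrix $B$ will be the direct sum of a few auxiliary blocks and

$$\begin{pmatrix}0&Y&-tI&0&0\\-tI&G&0&-tI&0\\N&U&Z&Z'&C\end{pmatrix}. \tag{5.2}$$

The last block row consists of the outer rows, and all other rows of $B$ are inner. The first two block columns of (5.2) are $B_1$ and $B_2$. All other columns belong to $B_0$. Zero entries are prescribed by equations of type (b). We also require $Y$ to vanish wherever $G$ does. The equations (a) then read

$$N^TU=tG,\qquad UY^T=tZ,\qquad UG^T=t(N+Z'). \tag{5.3}$$

*Step 1: fixing the constants.* Traverse a rectangular block row by row, starting at its top left corner and reversing direction in each new row. At each step we may require the next entry to equal the preceding one, or to equal one quarter of it. These are equations of type (b). We use three auxiliary blocks of this kind.

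- The block $E_0$ is square of order $C_1m$, where the constant $C_1$ is chosen in Step 3. Every step divides by four. This block contains the first inner row, and its first entry is $\beta$. Equation (c) fixes $\beta>0$, with $\beta^2\le1/2$. Its last entry is $t$. Thus $\|E_0\|_F^2\le8/15$ and $0<t\le4^{1-C_1^2m^2}$.
- The block $J$ is $m\times m$. It starts with $t$, and every step keeps the value. We equate the diagonal entries of the three blocks $-tI$ with the negatives of those of $J$.
- The block $E$ is $m\times2m$ and starts with $t$. There are at least $2d+1$ steps between the positions $(d,d)$ and $(d+1,d+1)$. We let exactly $2d+1$ of them divide by four, and let all other steps keep the value. Then $E_{dd}=t4^{-d^2}$.

Take two more auxiliary blocks $H,H'$ of size $m\times3m$, vanishing at $(i,s)$ unless $|s-2i|<m$. Wherever the indices are in range, impose

$$H_{is}=H'_{is},\qquad H_{i+1,s+2}=H'_{is},\qquad H_{dd}=E_{dd},\qquad H_{d,3d}=E_{dd}.$$

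These equations give $H_{is}=t4^{-(s-2i)^2}$ for $|s-2i|<m$. We fix the second block in the middle row of (5.2) by $G_{i,i+j}=H_{i,i+j}$.

Every relation between different blocks involves an auxiliary block, which has its own rows and columns. A relation $B_{ab}=\pm B_{a'b'}$ of this kind can therefore be written as $(e_a\mp e_{a'})^TB(e_b+e_{b'})=0$, since the two cross entries are zero. In the equations listed, each row is paired with a bounded number of rows and each column with a bounded number of columns. So the load is bounded. The equations fix all the constants, also after linearization.

*Step 2: the outer rows.* The block $C$ has $6m$ columns. Denote its entries in a given row by $h_s,a_s,b_s$, for $0\le s<2m$. In the row $\rho=(i,c,v)$ we impose the following equations.

First, $U_{\rho s}=0$ unless $s=i+j$ with $j\equiv c$.

Second, $h_{s+1}=h_s$ for all $s$, and

$$h_{i+j(\rho)}=U_{\rho,i+j(\rho)},\qquad N_{\rho i}=h_i,\qquad N_{\rho i'}=0\quad(i'\ne i).$$

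Thus row $\rho$ of $N$ is $\zeta_\rho e_i^T$, where $\zeta_\rho=U_{\rho,i+j(\rho)}$ is the marked entry.

Third, write $v=\sum_{r=1}^{w-1}v_r2^{-r}$ with $v_r\in\{0,1\}$. For each $j\equiv c$ impose

$$a_j=Z_{\rho j},\qquad b_j=N_{\rho j}+Z'_{\rho j},\qquad a_{j+w-1}=0,$$

$$b_{j+r}=b_{j+r-1},\qquad a_{j+r}=2a_{j+r-1}-v_rb_{j+r-1}\qquad(1\le r<w).$$

The intervals $[j,j+w-1]$ are disjoint, and we set $a_s=b_s=0$ outside them. These equations determine the $a_s$ and $b_s$, and they are consistent exactly when $Z_{\rho j}=v(N_{\rho j}+Z'_{\rho j})$. By (5.3) this means

$$\big(U(Y-vG)^T\big)_{\rho j}=0\qquad(j\equiv c). \tag{5.4}$$

Every equation of this step involves a single row. For each column index only a bounded number of coefficient vectors occur, whichever row is considered. The load therefore remains bounded, independently of $w$ and $q$.

*Step 3: the solutions.* The blocks $N,Z,Z',C$ are polynomial functions of $U$ and $Y$. What remains is (5.4) together with $N^TU=tG$. Define $x$ and $y$ by

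$$\zeta_\rho U_{\rho,i+j}=t\,G_{i,i+j}\,x_{ij}^v\quad(\rho=(i,\ j\bmod w,\ v)),\qquad Y_{j,i+j}=G_{j,i+j}\,y_{ij}. \tag{5.5}$$

Then $N^TU=tG$ becomes $\sum_vx^v_{ij}=1$. When $i+d$ and $j+d$ are in range,

$$G_{i,i+j+d}\,G_{j,i+j+d}=t^2\,4^{-2(i-j)^2}\,4^{-2d^2},$$

and otherwise this product is zero. So equation (5.4), multiplied by $\zeta_\rho$, is a nonzero constant multiple of the first equation of (5.1).

Let $\sigma$ be good, and take the solution given by Lemma 5.1. If $\rho$ is unused, its $x$-variables vanish, and we set row $\rho$ of $U$ equal to zero. If $\rho$ is used, its marked $x$-variable is at least $1/2$. Then (5.5) determines $\zeta_\rho>0$ and the rest of the row. This gives a solution of the admissible system.

To check regularity, take a solution of the linearized system. Through (5.5) it gives a solution of the linearization of (5.1), so $\dot x=0$ and $\dot y=0$. On a used row, the map $U_\rho\mapsto\zeta_\rho U_\rho$ has invertible derivative, so $\dot U_\rho=0$. On an unused row we have $U_\rho=0$. There the linearization of (5.4) is the nonsingular system of Lemma 5.1, in the unknowns $\dot U_{\rho,i+j}/G_{i,i+j}$, and again $\dot U_\rho=0$.

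On used rows $\zeta_\rho^2\ge t^24^{-m^2}/2$, so all entries of $U$ are at most $3t\,2^{m^2}$ in modulus. There are at most $m^22^m$ outer rows. By (5.3) and Step 2, the part of $B$ outside $E_0$ therefore has Frobenius norm at most $t\,2^{C_2m^2}$, with an absolute constant $C_2$ independent of $C_1$. For a sufficiently large $C_1$ we obtain $\|B\|<1$.

Finally, $|y_{ij}|$ is within $\eta<1/(2Q)$ of $\sigma(i,j)$. Hence the absolute values of the entries of $Y$ determine $\sigma$. ■

THEOREM 5.1. *There are absolute constants $c>0$ and $k_0$ with the following property. For all $n\ge k\ge k_0$ there are diagonal matrices $A_1,\dots,A_k$ of order $n$, with diagonal entries in $\{1,2,3\}$, for which $f$ has at least $2^{c\Lambda(n,k)}$ nondegenerate global maxima. No two of these maxima have the same entrywise absolute values, and none is a signed permutation matrix. For $k=n$ the diagonal entries $1$ and $2$ suffice.*

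Proof: We use two choices of parameters.

(A) Take $w=m$ and any $q\le2^{m-1}$. Each residue class contains one index, so all $q^{m^2}$ maps are good. Here $\nu=m^2q$.

(B) Take $q=2^{w-1}$ with $2qw\le m$. For fixed $i$ and $c$, mark different indices for different $v$. This is possible because each residue class has at least $q$ elements. Prescribing $\sigma(i,j(\rho))=v$ for every $\rho$ fixes $mwq\le m^2/2$ values and makes $\sigma$ good. So there are at least $q^{m^2/2}$ good maps. Since $w\le q$, we have $\nu\le mq^2$.

By Lemma 5.2 there is a constant $C_0\ge1$ such that Proposition 4.1 yields at most $C_0m$ columns, both in case (i) and in case (ii) with $\nu=4m$. Put

$$k_0=8C_0,\qquad m=\lfloor k/C_0\rfloor\ge8,\qquad R=(n-k)/m .$$

We choose the parameters as follows.

- If $R<4$, use (B) with $w=q=2$, and case (ii).
- If $4\le R\le m^2$, use (B) and case (i), with $q$ the largest power of two such that $q^2\le\min\{R,m/2\}$. Then $q\ge2$ and $4q^2>\sqrt R/2$, so $R<q^{10}$.
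- If $R>m^2$, use (A) and case (i), with $q=\min\{\lfloor R/m\rfloor,2^{m-1}\}$. Here $\lfloor R/m\rfloor\ge\lfloor\sqrt R\rfloor$.

Each time we obtain a system (2.1) with at most $k$ columns, in which the number of rows exceeds the number of columns by at most $n-k$. Enlarge it to size $n\times k$ by adjoining a block with only its diagonal allowed, and then rows with no allowed position. Extend the solutions by an identity block and zero rows. This preserves regularity.

Since $n/k\le1+R$, in all three cases $\log_2q$ is at least a positive absolute constant times $\min\{k,\log_2(2n/k)\}$. There are at least $q^{m^2/2}$ regular solutions with the required properties, and Proposition 2.1(ii) concludes the proof. ■

For $k<k_0$ we have $\Lambda(n,k)\le k_0^3$. Allowing only the positions $(i,i)$ shows that $\mathcal N(n,k)\ge2$. After decreasing $c$, Theorems 2.1 and 5.1 therefore prove (1.1) for all $n\ge k\ge1$.

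## 6. The shape of the set of maxima

Proposition 4.4 of [BMTZ98] and the remark following it assert that $f$ is a Morse–Bott function. This needs an additional hypothesis, even for commuting matrices.

Example. Let $A_1=\operatorname{diag}(2,1,2)$, $A_2=\operatorname{diag}(1,2,2)$ and $A_3=2I$. The global maxima are the orthogonal matrices with $x_{12}=x_{21}=0$, and these satisfy $x_{31}x_{32}=0$. Near $I$ they form two crossing curves, the rotations in the coordinate planes $(1,3)$ and $(2,3)$.

In fact, the components of the set of maxima obey no topological restriction beyond those that hold for compact real algebraic sets.

THEOREM 6.1. *Let $V\subset\mathbb R^d$ be the common zero set of finitely many polynomials with real algebraic coefficients, and let $K$ be a compact union of connected components of $V$. For some $n=k$ there are diagonal matrices $A_i$, with diagonal entries in $\{1,2\}$, and a real analytic map taking $K$ homeomorphically onto a union of connected components of the set of global maxima of $f$. Its inverse is the restriction of a linear map.*

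Proof: Replace each coefficient by a new variable constrained by its minimal polynomial, and keep the copy of $K$ on which these variables have their intended values. We may thus assume that the coefficients are integers.

Introduce further variables for the intermediate results of evaluating the polynomials. These are polynomial functions of the original variables. Now $V$ is described, in variables $z_1,\dots,z_N$, by affine equations with integer coefficients and by equations $z_az_b=z_c$.

We build an admissible system with no outer rows and with $B_0$ empty, in which $B_1$ is a single column $x$. This column begins with $\beta,\beta/2,\dots,\beta/2^r=t$. It continues with entries $x_a$ representing $tz_a$. The affine equations become homogeneous linear equations in $x$.

For each equation $z_az_b=z_c$, append to $x$ four entries constrained to equal

$$x_a+x_b,\qquad x_a-x_b,\qquad t+x_c,\qquad t-x_c .$$

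Give $B_2$ a column that vanishes outside these four rows and equals $x$ on them, up to the signs $+,-,-,+$. All these conditions are of type (b). The inner product of the new column with $x$ is $4(x_ax_b-tx_c)$, so (a) expresses exactly the product equations. Equation (c) gives $\beta=1/\sqrt2$.

At a solution the columns of $B$ are mutually orthogonal, and $x$ is the longest. On $K$ we have $\|x\|^2\le2/3+O(t^2)$, which is less than one for large $r$. So $\mathcal B$ is identified with an open subset of $V$ containing $K$.

By Proposition 4.1(ii), the image of $K$ is compact and open in $\mathcal Z(P,\Sigma)$, so it is a union of components. The coordinates $z_a=x_a/t$ are fixed multiples of entries of the image. Proposition 2.1(ii) now supplies the matrices. ■

COROLLARY 6.1. *Every compact real algebraic set is homeomorphic to a union of connected components of the set of global maxima of a commuting problem.*

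Proof: Every real algebraic set is homeomorphic to one defined over the real algebraic numbers [PR20]. Apply Theorem 6.1 to the latter. ■

Conversely, the set of global maxima is always a compact real algebraic set.

## 7. Consequences for the algorithm

Put $A(X)=(A_1x_1,\dots,A_kx_k)$. One step of the algorithm of [BMTZ98] replaces $X$ by the orthonormal factor $\Psi(X)$ in the polar decomposition of $A(X)$. By Theorem 6.1 of that paper, $f$ does not decrease along the iteration and every limit point is critical. That theorem does not depend on the Morse–Bott assertion.

THEOREM 7.1. *For $n\ge k\ge k_0$ there is a nonempty open set in the space of $k$-tuples of positive definite diagonal matrices on which the following holds. All global maxima are signed copies of one permutation matrix, but $f$ has at least $2^{c\Lambda(n,k)}$ nondegenerate non-global local maxima that are not signed permutation matrices. Each of these attracts a neighbourhood of itself under $\Psi$.*

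Proof: Start with the data and the maxima of Theorem 5.1. At each of these maxima $A(X)=2X+\Pi X$, where $\Pi$ is the coordinate projection onto $\Sigma$. Hence $S=X^TA(X)$ is positive definite.

By the implicit function theorem, the maxima persist as distinct nondegenerate local maxima for all nearby diagonal data. They are still not signed permutation matrices, and $S$ remains positive definite. For an open dense set of these data, the transportation problem has a unique solution, which is a permutation matrix. The entrywise square of any global maximum equals that solution. So the local maxima we have followed are not global.

Let $X$ be one of them. Since $A(X)=XS$ with $S$ positive definite, $\Psi$ fixes $X$ and is continuous near it. Choose a compact neighbourhood $\Omega$ in which $X$ is the only critical point and the only maximizer. Choose an open neighbourhood $\Omega'\subset\Omega$ with $\Psi(\Omega')\subset\Omega$, and a number $\gamma<f(X)$ that exceeds all values of $f$ on $\Omega\setminus\Omega'$.

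By monotonicity, the neighbourhood $\Omega'\cap\{f>\gamma\}$ is mapped into itself. Every limit point of an orbit starting there is a critical point in $\Omega$, so the orbit converges to $X$. ■
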